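\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\textsc{Three-Operator Demiclosedness and\\ the Geometry of Banach Spaces}}
\author{Claude}
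\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Bauschke's multi-operator demiclosedness principle can be stated in any real Banach space, for nonexpansive operators defined on closed convex subsets. For two operators it holds in every uniformly convex space and, after renorming, in every separable space. We show that if it holds for three operators, then every spreading model of a normalized weakly null sequence is equivalent to the basis of $\ell_2$, and the space is asymptotically Hilbertian unless it contains $\ell_1$. Thus it fails for every equivalent norm on $\ell_p$ or $L_p[0,1]$ when $1<p<\infty$ and $p\neq2$. For the usual norms, the counterexamples can be defined on the whole space. An example shows that ``asymptotically Hilbertian'' cannot be improved to ``isomorphic to a Hilbert space''.
\end{abstract}

\section{Introduction}

In what follows,
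\begin{equation}
\text{$X$ is a real Banach space with norm $\|\cdot\|$,}
\end{equation}
and $\weakly$ stands for weak convergence. An operator from a subset of $X$ to $X$ is \emph{nonexpansive} if it has Lipschitz constant $1$, and a \emph{strict contraction} if it has a Lipschitz constant less than $1$. A seminorm is \emph{Euclidean} if it obeys the parallelogram law. The space $X$ satisfies \emph{Opial's condition} \cite{Opial} if $\liminf\|w_n\|<\liminf\|w_n-a\|$ whenever $w_n\weakly0$ and $a\ne0$. It is \emph{asymptotically Hilbertian} \cite{Pisier} if there is a constant $K$ such that, for every $d$, some closed subspace of finite codimension has all its $d$-dimensional subspaces within Banach--Mazur distance $K$ of $\ell_2^d$. ``Contains $\ell_1$'' means ``has a subspace isomorphic to $\ell_1$'', and likewise for other spaces.

The classical demiclosedness principle needs no inner product.

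\begin{fact}[Browder]\label{f:Browder}
{\rm(See \cite{Browder}.)}
If $X$ is uniformly convex and $T$ is a nonexpansive operator from a closed convex subset of $X$ to $X$, then $z_n\weakly z$ and $z_n-Tz_n\to x$ together imply $z-Tz=x$.
\end{fact}

Bauschke \cite{Bauschke} extended it to several operators on a Hilbert space, and deduced Svaiter's theorem \cite{Svaiter} on the Douglas--Rachford algorithm. The inner product is used in the proof of this extension but does not appear in its statement.

\begin{definition}
Let $m\ge1$ and $I=\{1,\dots,m\}$. We say that $X$ has property $(D_m)$ if the following holds. For $i\in I$, let $S_i\subseteq X$ be closed and convex, let $T_i\colon S_i\to X$ be nonexpansive, and let $(z_{i,n})_n$ lie in $S_i$. If, for all $i$ and $j$ in $I$,
\begin{subequations}\label{e:hyp}
\begin{gather}
z_{i,n}\weakly z_i\quad\text{and}\quad T_iz_{i,n}\weakly y_i,\label{e:a}\\
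\sum_{i\in I}(z_{i,n}-T_iz_{i,n})\to\sum_{i\in I}(z_i-y_i),\label{e:b}\\
(z_{i,n}+T_iz_{i,n})-(z_{j,n}+T_jz_{j,n})\to0,\label{e:c}
\end{gather}
\end{subequations}
then $T_iz_i=y_i$ for every $i\in I$.
\end{definition}

\begin{fact}[Bauschke]\label{f:Bauschke}
{\rm(See \cite[Theorem~3.2]{Bauschke}.)}
Every Hilbert space has $(D_m)$ for every $m$.
\end{fact}

\begin{remark}
The operators in \cite[Theorem~3.2]{Bauschke} are everywhere defined. In Hilbert space this makes no difference, because $T_i$ can be composed with the projector onto $S_i$. We allow convex domains, so that $(D_1)$ is the conclusion of Fact~\ref{f:Browder}. Property $(D_{m+1})$ implies $(D_m)$: add $T_{m+1}=\Id$ and $z_{m+1,n}=\frac12(z_{1,n}+T_1z_{1,n})$.
\end{remark}

The later demiclosedness principles for cocoercive and conically averaged operators \cite{BCP} and for parametrized families \cite{ABDT} are also set in Hilbert space. Svaiter's multi-operator lemma \cite[Lemma~5]{Svaiter} holds in Banach spaces, but it concerns monotone operators from $X$ to $X^*$. We know of no published work on $(D_m)$ for $m\ge3$ outside Hilbert space.

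This note asks how far Fact~\ref{f:Bauschke} extends. Property $(D_2)$ is common: every separable space has it after renorming. Our main result is that $(D_3)$ forces a Euclidean structure on weakly null sequences, up to a universal constant. In particular,
\begin{quote}
\emph{a space with $(D_3)$ either contains $\ell_1$ or is asymptotically Hilbertian.}
\end{quote}
No convexity, smoothness or symmetry of the norm is assumed. The proof combines the spreading models of Brunel and Sucheston \cite{BS}, partial unconditionality \cite{MR,DOSZ}, and an idea from Lemberg's proof \cite{Lemberg} of Krivine's theorem \cite{Krivine} with an explicit configuration of two shifts. A different rigidity theorem for nonexpansive operators, for asymptotically transitive norms, is due to Wu \cite{Wu}, whose paper also pairs an $\ell_2$-sum formula with a three-point test for inner products.

Section~\ref{s:pos} collects spaces in which the principle holds. Section~\ref{s:con} gives a method for building counterexamples, from which the main results follow in Section~\ref{s:main}. Section~\ref{s:DR} draws consequences for Douglas--Rachford splitting.

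\section{Demiclosedness Principles beyond Hilbert Space}\label{s:pos}

By \eqref{e:a} and \eqref{e:c}, the sum $z_i+y_i$ does not depend on $i$. When verifying $(D_m)$ we may therefore replace $T_i$ by $T_i(\cdot+z_i)-y_i$ and assume that $z_i=y_i=0$. Then $0\in S_i$, and the goal is $T_i0=0$. We use this normalization throughout this section and write $y_{i,n}=T_iz_{i,n}$.

\begin{theorem}[two-operator principle]\label{t:two}
If $X$ is uniformly convex or satisfies Opial's condition, then $X$ has $(D_2)$. Every separable Banach space has an equivalent norm with $(D_2)$.
\end{theorem}
\begin{proof}
Adding and subtracting \eqref{e:b} and \eqref{e:c} gives $z_{1,n}-y_{2,n}\to0$ and $z_{2,n}-y_{1,n}\to0$. If $X$ is uniformly convex, then so is $X\oplus_2X$ \cite{Clarkson}, and Fact~\ref{f:Browder} applies to $(a,b)\mapsto(T_2b,T_1a)$ on $S_1\times S_2$.

Under Opial's condition, pass to a subsequence for which the limits $\rho_i=\lim\|z_{i,n}\|$ exist. Then
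\[
\rho_2=\lim\|y_{1,n}\|\le\liminf\|y_{1,n}-T_10\|\le\rho_1,
\]
and the first inequality is strict unless $T_10=0$. The same holds with the indices exchanged, so $T_10=T_20=0$. Finally, every separable Banach space has an equivalent norm satisfying Opial's condition \cite{vanDulst}.
\end{proof}

Let $|\cdot|$ be a Euclidean seminorm on the space of weakly null sequences in $X$, and suppose that it vanishes on sequences that tend to $0$ in norm. Since $|a|^2-|b|^2=\langle a+b,a-b\rangle$, conditions \eqref{e:b} and \eqref{e:c} give
\begin{equation}\label{e:energy}
\sum_{i\in I}|(z_{i,n})_n|^2=\sum_{i\in I}|(y_{i,n})_n|^2.
\end{equation}
We apply this to two known spaces, the first of a type studied by Johnson \cite{Johnson} and the second due to James (see \cite{Karlovitz}). Fix a free ultrafilter $\mathcal U$ on $\NN$.

\begin{example}\label{ex:Johnson}
Let $X=\big(\sum_k\ell_{p_k}^{n_k}\big)_{\ell_2}$, where $p_k\downarrow2$ and $n_k^{1/2-1/p_k}\to\infty$. Then $X$ is reflexive and not isomorphic to a Hilbert space, yet it has $(D_m)$ for every $m$.
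\end{example}
\begin{proof}
The distance from the $k$th summand to Euclidean space is $n_k^{1/2-1/p_k}$, so only $(D_m)$ needs proof. Put $|(w_n)_n|=\lim_{\mathcal U}\|w_n\|$. For $p\ge2$, the inequalities of Clarkson and H\"older give
\[
\|a+b\|_p^2+\|a-b\|_p^2\le2^{3-4/p}\big(\|a\|_p^2+\|b\|_p^2\big).
\]
A weakly null sequence tends to $0$ in norm in each summand. Hence $|a+b|^2+|a-b|^2\le2|a|^2+2|b|^2$ for weakly null sequences $a$ and $b$. Applying this to $a+b$ and $a-b$ gives the reverse inequality, so $|\cdot|$ is Euclidean. Convergence in each summand also yields
\[
|(y_{i,n})_n|^2+\|T_i0\|^2=\lim_{\mathcal U}\|y_{i,n}-T_i0\|^2\le|(z_{i,n})_n|^2 .
\]
Sum over $i$ and use \eqref{e:energy}.
\end{proof}

\begin{example}\label{ex:James}
The space $\ell_2$ with the norm $\|x\|=\max\{\|x\|_2,\sqrt2\|x\|_\infty\}$ has $(D_m)$ for every $m$.
\end{example}
\begin{proof}
Pass to a subsequence such that $\alpha_i=\lim\|z_{i,n}\|_2$ and $\beta_i=\lim\|y_{i,n}\|_2$ exist, and each of the $2m$ sequences is disjointly supported up to errors that tend to $0$. Then
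\[
\|z_{i,2n}-z_{i,2n+1}\|\to\sqrt2\,\alpha_i
\quad\text{and}\quad
\|y_{i,2n}-y_{i,2n+1}\|_2\to\sqrt2\,\beta_i .
\]
Thus $\beta_i\le\alpha_i$, and \eqref{e:energy} for the seminorm $\lim_{\mathcal U}\|w_n\|_2$ gives $\beta_i=\alpha_i$. Set $z'_{i,n}=\frac12(z_{i,2n}+z_{i,2n+1})$. The point $T_iz'_{i,n}$ is within $\ell_2$-distance $\alpha_i/\sqrt2+o(1)$ of both $y_{i,2n}$ and $y_{i,2n+1}$. By the parallelogram law, its distance to their midpoint tends to $0$. So the sequences $(z'_{i,n})_n$ again satisfy \eqref{e:hyp} with zero limits, with $\alpha_i/\sqrt2$ in place of $\alpha_i$. Since $\|T_i0\|\le\liminf\|y_{i,n}-T_i0\|\le\sqrt2\,\alpha_i$, repeating this step shows that $T_i0=0$.
\end{proof}

\section{Construction of Counterexamples}\label{s:con}

Each of our counterexamples consists of strict contractions $T_1,T_2,T_3$ and weakly null sequences $(x_n)$, $(u_{i,n})_n$ such that, for all $i$ and $n$,
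\begin{equation}\label{e:pattern}
u_{1,n}+u_{2,n}+u_{3,n}=0,\qquad T_i(x_n+u_{i,n})=x_n-u_{i,n},\qquad T_i0\ne0.
\end{equation}
Then $z_{i,n}=x_n+u_{i,n}$ satisfies \eqref{e:hyp} with $z_i=y_i=0$, so $(D_3)$ fails.

The first lemma is a strict-inequality form of the characterizations of inner product spaces by James \cite{James} and Lorch \cite{Lorch}.

\begin{lemma}\label{l:plane}
If a seminorm $|\cdot|$ is not Euclidean, then there are vectors $x,u_1,u_2,u_3$ with $u_1+u_2+u_3=0$ and $|x-u_i|<|x+u_i|$ for $i=1,2,3$.
\end{lemma}
\begin{proof}
Restrict $|\cdot|$ to a plane on which it is not Euclidean. There it is a norm. Suppose that no such vectors exist. The triple $(u,u,-2u)$ shows that
\begin{equation}\label{e:double}
|x-u|<|x+u|\quad\Rightarrow\quad|x-2u|\le|x+2u|.
\end{equation}
Fix $x\ne0$ parallel to no segment of the unit sphere; this excludes only countably many directions. Along any line parallel to $x$, the norm decreases strictly to its minimum and then increases strictly. Hence the line contains exactly one point $u$ with $|u-x|=|u+x|$, and $u+\eps x$ satisfies the premise of \eqref{e:double} for every $\eps>0$. Letting $\eps\downarrow0$, and doing the same for $-u$, we get $|2u-x|=|2u+x|$. By induction, $|u-2^{-j}x|=|u+2^{-j}x|$ for all $j\ge0$. So $u$ is the point of least norm on its line.

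Take such a point $u\ne0$. Every multiple $su$ has least norm on its own line, whence $|su-x|=|su+x|$ for all $s\in\RR$. The linear map that fixes $u$ and sends $x$ to $-x$ is therefore an isometry. Varying $x$, we see that the group of linear isometries is infinite. This group is compact, so it preserves an inner product. Being an infinite closed subgroup of $O(2)$, it contains all rotations. Thus the norm is Euclidean, a contradiction.
\end{proof}

\begin{example}[everywhere defined operators]\label{ex:global}
Let $E$ be a Banach space whose norm is not Euclidean, let $1<p<\infty$, and let $X=\ell_p(E)$. Then \eqref{e:pattern} can be achieved with strict contractions $T_i\colon X\to X$. For $p\ne2$, this covers $\ell_p$ and $L_p[0,1]$ with their usual norms, since each is isometric to its own $\ell_p$-sum.
\end{example}
\begin{proof}
Take $x,u_i\in E$ from Lemma~\ref{l:plane}, and let $x_n,u_{i,n}$ be their copies in the $n$th coordinate. Choose $\phi_i\in E^*$ with $\phi_i(x+u_i)=1$ and $\|\phi_i\|=1/\|x+u_i\|$. The linear operator $G_i\colon(\xi_n)_n\mapsto\big(\phi_i(\xi_n)(x-u_i)\big)_n$ has norm $\gamma_i<1$. Fix a unit vector $e\in X$ and set
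\begin{equation}\label{e:bend}
T_iz=G_iz+\tfrac12(1-\gamma_i)\Big(\inf_n\|z-x_n-u_{i,n}\|\Big)e .
\end{equation}
This is a strict contraction, and \eqref{e:pattern} holds.
\end{proof}

This example depends on the exact form of the norm. For arbitrary norms we need a substitute for the coordinates. The next lemma is a version of the partial unconditionality that goes back to Maurey and Rosenthal \cite{MR}; see \cite{DOSZ}. We include a proof because we need the constant $1+\eps$.

\begin{lemma}\label{l:partial}
Let $z_n\weakly0$ with $\beta=\inf\|z_n\|>0$, let $k\ge1$, and let $\eps>0$. After passing to a subsequence,
\[
\Big\|\sum_{n\in F}h_nz_n\Big\|\le(1+\eps)\Big\|\sum_nh_nz_n\Big\|
\]
for every finitely supported real sequence $h$ and every set $F$ with $|F|\le k$.
\end{lemma}
\begin{proof}
We may assume that $\|z_n\|\le1$. Fix $\delta>0$, $l\le k$ and $c\in[-1,1]^l$. For each tuple $s=(n_1<\dots<n_l)$, let $f_s$ be a functional of norm one that norms $\sum_jc_jz_{n_j}$. For shorter tuples, define $f_s$ recursively as the weak$^*$ limit of $f_{(s,n)}$ along $\mathcal U$. Put $g_\varnothing=f_\varnothing$ and $g_{(s,n)}=f_{(s,n)}-f_s$. Then $f_s$ is the sum of the $g_t$ over the initial segments $t$ of $s$.

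Choose $m_1<m_2<\cdots$ so that $|g_t(z_{m_j})|\le2^{-j}\delta/(l+1)$ whenever $t$ is an increasing tuple of at most $l$ chosen indices that does not end in $m_j$. This is possible because each new index $m$ faces finitely many conditions. Those on $g_t(z_m)$, with $t$ already chosen, hold for all large $m$. Those on $g_{(t,m)}(z_{m_i})$, with $t$ and $m_i$ already chosen, hold for all $m$ in a member of $\mathcal U$. Along this subsequence and all its subsequences, $\sum_{n\notin s}|f_s(z_n)|\le\delta$ for every $s$ of length $l$.

Do this successively for all $l\le k$ and all $c$ in a finite $\delta$-net of $[-1,1]^l$ for the $\ell_1$-norm. Let $\|h\|_\infty=1$ and $|F|\le k$. Evaluating the functional $f_F$ that belongs to a net point nearest to $h|_F$, we obtain
\[
\Big\|\sum_nh_nz_n\Big\|\ge\Big\|\sum_{n\in F}h_nz_n\Big\|-3\delta .
\]
A suitable singleton $F$ shows that the left side is at least $\beta-3\delta$. The claim follows for small $\delta$.
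\end{proof}

Now let $V$ be a finite-dimensional vector space, and let
\begin{equation}\label{e:U}
U_n\colon V\to X\ \text{ be linear maps with }\ U_nv\weakly0\ \text{ for every }v\in V.
\end{equation}
A \emph{word} is a finite sequence $\bv=(v_1,\dots,v_L)$ of \emph{letters} from $V$. As in \cite{BS}, Ramsey's theorem and a diagonal argument over a countable dense set of words give a subsequence of $(U_n)$ for which
\begin{equation}
\sigma(\bv)=\lim_{\substack{n_1<\dots<n_L\\ n_1\to\infty}}\|U_{n_1}v_1+\dots+U_{n_L}v_L\|
\end{equation}
exists for every word. We always pass to such a subsequence. Then $\sigma$ is a seminorm on each $V^L$, it is unchanged when zero letters are inserted, and
\begin{equation}\label{e:supp}
\sigma(t_1v_1,\dots,t_Lv_L)\le\sigma(v_1,\dots,v_L)\qquad(0\le t_j\le1).
\end{equation}
Indeed, by convexity it suffices to replace one letter $v_j$ by $0$. Fix large $n_1,\dots,n_{j-1}$, use Mazur's theorem to find a convex combination of later vectors $U_nv_j$ with small norm, place the remaining indices beyond those, and average.

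A \emph{scalar word} is a finite sequence $c=(c_1,\dots,c_k)$ of reals, and $\one_M$ consists of $M$ ones. We write $c\otimes\bv$ for the concatenation of $c_1\bv,\dots,c_k\bv$, where $\bv$ is a word, a scalar word or a single letter. For words $\by$ and $\bz$, we write $\by\prec\bz$ if $\sigma(\bz)>0$ and there are $k\ge1$ and $0\le\theta<k/(k+1)$ such that
\begin{equation}\label{e:prec}
(\forall c\in\RR^k)\qquad\sigma(c\otimes\by)\le\theta\,\sigma(c\otimes\bz).
\end{equation}
For instance, $2\sigma(\by)<\sigma(\bz)$ implies $\by\prec\bz$, with $k=1$.

\begin{proposition}\label{p:realize}
Let $\bx,\bu_1,\bu_2,\bu_3\in V^L$ satisfy $\bu_1+\bu_2+\bu_3=0$ and $\bx-\bu_i\prec\bx+\bu_i$ for $i=1,2,3$. Then \eqref{e:pattern} can be achieved with strict contractions $T_i\colon S_i\to X$ on weakly compact convex sets. In particular, $X$ fails $(D_3)$.
\end{proposition}
\begin{proof}
Put $W_n\bv=\sum_{j=1}^LU_{nL+j}v_j$, $x_n=W_n\bx$ and $u_{i,n}=W_n\bu_i$. We construct $T_1$, $T_2$, $T_3$ in turn, passing to a subsequence each time. Fix $i$, write $z_n=x_n+u_{i,n}$ and $y_n=x_n-u_{i,n}$, and take $k$ and $\theta$ from \eqref{e:prec}. As $n_1<\dots<n_k$ tend to infinity,
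\[
\Big\|\sum_jc_jz_{n_j}\Big\|\to\sigma\big(c\otimes(\bx+\bu_i)\big),\qquad
\Big\|\sum_jc_jy_{n_j}\Big\|\to\sigma\big(c\otimes(\bx-\bu_i)\big),
\]
uniformly for $\|c\|_\infty=1$. By \eqref{e:supp}, the first limit is at least $\sigma(\bx+\bu_i)>0$. Fix $\theta<\theta'<k/(k+1)$. After discarding finitely many terms and applying Lemma~\ref{l:partial}, the $z_n$ are linearly independent, $\inf\|z_n\|>0$, and
\begin{equation}\label{e:active}
\Big\|\sum_{n\in F}h_ny_n\Big\|\le\theta'\Big\|\sum_nh_nz_n\Big\|\qquad(|F|\le k).
\end{equation}

For finitely supported $a\ge0$ with $\sum_na_n\le1$, define
\[
G_i\Big(\sum_na_nz_n\Big)=\frac{k+1}{k}\sum_n\max\Big\{a_n-\frac1{k+1},0\Big\}\,y_n .
\]
Then $G_i0=0$ and $G_iz_n=y_n$. The set $F=\{n: a_n>1/(k+1)\}$ has at most $k$ elements. Every segment in the domain splits into finitely many pieces on whose interiors $F$ is constant. On such a piece, an increment $\sum_nh_nz_n$ of the argument produces the increment $\frac{k+1}{k}\sum_{n\in F}h_ny_n$ of $G_i$. By \eqref{e:active}, $G_i$ has Lipschitz constant $\gamma_i=\theta'(k+1)/k<1$. Extend it by continuity to the closed convex hull $S_i$ of $\{0\}\cup\{z_n\}_n$, which is weakly compact, and define $T_i$ by \eqref{e:bend}.
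\end{proof}

\section{Spaces with the Three-Operator Demiclosedness Principle}\label{s:main}

We keep the notation of Section~\ref{s:con} and set
\begin{equation}
\kappa=68.
\end{equation}
A \emph{partial shift} is a linear map $P$ on words of a given length that discards the letters in some fixed positions, moves the others to fixed positions without changing their order, and fills the remaining positions with zeros. By \eqref{e:supp}, $\sigma(c\otimes P\bv)\le\sigma(c\otimes\bv)$ for all $c$ and $\bv$, whatever the norm of $X$.

\begin{lemma}\label{l:shifts}
Suppose that $X$ has $(D_3)$. Let $P_1$ and $P_2$ be nilpotent partial shifts, and let the words $\bx,\bz_1,\bz_2$ satisfy $\bz_1-P_1\bz_1=\bz_2-P_2\bz_2=2\bx$. Then
\begin{equation}\label{e:key}
\sigma(\bz_1+\bz_2-3\bx)\le2\sigma(\bz_1+\bz_2-\bx).
\end{equation}
\end{lemma}
\begin{proof}
Assume that \eqref{e:key} fails. Then $\sigma(\bx)>0$. The words $2(\Id-\theta P_i)^{-1}\bx$ are polynomials in $\theta$ and equal $\bz_i$ at $\theta=1$. Replace the $\bz_i$ by these words, with $\theta\in(0,1)$ so close to $1$ that \eqref{e:key} still fails. Set $\bu_i=\bz_i-\bx$ for $i=1,2$, and $\bu_3=-\bu_1-\bu_2$. For $i=1,2$ we have $\sigma(\bz_i)\ge\sigma(\bx)>0$, so taking $k$ large in \eqref{e:prec} gives
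\[
\bx-\bu_i=-\theta P_i\bz_i\prec\bz_i=\bx+\bu_i .
\]
Taking $k=1$ gives $\bx-\bu_3=\bz_1+\bz_2-\bx\prec3\bx-\bz_1-\bz_2=\bx+\bu_3$. This contradicts Proposition~\ref{p:realize}.
\end{proof}

We next choose the shifts so that \eqref{e:key} compares one letter of size about $k$ with $k^2$ letters of size about $1$, in both directions.

\begin{theorem}[spreading models]\label{t:spread}
Suppose that $X$ has $(D_3)$. For every $v\in V$ and every scalar word $a$,
\begin{equation}\label{e:l2}
\kappa^{-1}\|a\|_2\,\sigma(v)\le\sigma(a\otimes v)\le\kappa\|a\|_2\,\sigma(v).
\end{equation}
In particular (take $V=\RR$), every spreading model of a normalized weakly null sequence in $X$ is equivalent to the unit vector basis of $\ell_2$.
\end{theorem}
\begin{proof}
Fix $k\ge1$ and put $r=1+\frac1{2k}$. Divide a scalar word of length $2k^2+1$ into $k$ left blocks, one central letter and $k$ right blocks, each block having length $k$. On each side, number the blocks $j=1,\dots,k$ from left to right. Let $P_1$ discard the last block and move every other letter $k$ places to the right. Let $P_2$ discard the first block and the central letter, and move every other block to the place of the preceding block. Both are nilpotent partial shifts.

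Given reals $g_0,\dots,g_k$, put $g^-=(g_0,\dots,g_{k-1})$ and $g^+=(g_1,\dots,g_k)$. Define scalar words $\bx,\bz_1,\bz_2$ by the first three rows of the following table.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|ccc}
&\text{left block }j&\text{centre}&\text{right block }j\\\hline
2\bx&g^-&k(g_k-g_0)&-rg^-\\
\bz_1&jg^-&kg_k&kg^+-jrg^-\\
\bz_2&(\frac12-j)g^-&k(g_k-g_0)&(j-k-1)rg^-\\\hline
P_1\bz_1&(j-1)g^-&kg_0&kg^+-(j-1)rg^-\\
P_2\bz_2&-(\frac12+j)g^-&0&(j-k)rg^-\\
\bz_1+\bz_2-\bx&0&\frac k2(3g_k-g_0)&k(g^+-r^2g^-)\\
\bz_1+\bz_2-3\bx&-g^-&\frac k2(g_k+g_0)&kg^+-(k-\frac12)rg^-
\end{array}
\]
The other rows follow, using $kr=k+\frac12$. In particular, $\bz_i-P_i\bz_i=2\bx$. We make two choices of $g$.
\begin{itemize}
\item[(A)] Let $g_l=r^{2l}$, so that $1\le g_l<3$. Then $\bz_1+\bz_2-\bx$ vanishes except at the centre, where it lies in $[0,4k]$. The $k^2$ left letters of $\bz_1+\bz_2-3\bx$ are at most $-1$.
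\item[(B)] Let $g_l=3-2l/k$. Then $\bz_1+\bz_2-\bx$ vanishes except for its $k^2$ right letters, which have the form $-2-(1+\frac1{4k})g_l$ and lie in $[-6,0]$. The central letter of $\bz_1+\bz_2-3\bx$ is $2k$.
\end{itemize}

Now let $a=(k_1,\dots,k_n)$ consist of positive integers, and put $M=\|a\|_2^2$. Concatenate the words built for $k_1,\dots,k_n$, let the shifts act on each piece separately, and multiply all letters by $v$. Apply Lemma~\ref{l:shifts} and \eqref{e:supp}, once with (A) in every piece and once with (B). The result is
\begin{equation}\label{e:flat}
\sigma(\one_M\otimes v)\le8\,\sigma(a\otimes v)
\quad\text{and}\quad
\sigma(a\otimes v)\le6\,\sigma(\one_M\otimes v).
\end{equation}
The case $n=1$ reads $\frac k6\sigma(v)\le\sigma(\one_{k^2}\otimes v)\le8k\sigma(v)$. Since $\sigma(\one_M\otimes v)$ is nondecreasing in $M$, we conclude from \eqref{e:flat} that
\[
\tfrac1{48}\big\lfloor\|a\|_2\big\rfloor\sigma(v)\le\sigma(a\otimes v)\le48\big\lceil\|a\|_2\big\rceil\sigma(v).
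\]
Replacing $a$ by large multiples removes the rounding. By homogeneity and continuity, \eqref{e:l2} holds with constant $48$ for all $a\ge0$. For general $a$, \eqref{e:supp} places $\sigma(a\otimes v)$ between the maximum and the sum of the corresponding values for the positive and negative parts of $a$. This costs a factor $\sqrt2$, and $48\sqrt2<\kappa$.
\end{proof}

\begin{theorem}[Euclidean structure of weakly null sequences]\label{t:main}
Suppose that $X$ has $(D_3)$. Let $V$ be finite-dimensional, and let $U_n\colon V\to X$ be linear maps such that $U_nv\weakly0$ and $\lim\|U_nv\|$ exists for every $v\in V$. Then there is a Euclidean seminorm $|\cdot|$ on $V$ with
\begin{equation}\label{e:main}
(\forall v\in V)\qquad\kappa^{-1}|v|\le\lim_n\|U_nv\|\le\kappa|v|.
\end{equation}
\end{theorem}
\begin{proof}
Call two scalar words \emph{$\eps$-close} if, after insertion of zeros, they have the same length and $\ell_2$-distance at most $\eps$. By \eqref{e:l2}, replacing a run of consecutive letters of a scalar word $a$ by an $\eps$-close word changes $\sigma(a\otimes v)$ by at most $\kappa\eps\sigma(v)$.

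We first build scalar words $f_N$ with $\|f_N\|_2=1$ such that, for each fixed $M\ge1$,
\begin{equation}\label{e:Krivine}
f_N\text{ is $o(1)$-close to }-f_N\text{ and to }M^{-1/2}\one_M\otimes f_N\qquad(N\to\infty).
\end{equation}
These are explicit forms of the approximate eigenvectors in \cite{Lemberg}. Fix an irrational $\xi\in(0,1)$. The sets $\Gamma_n=\{(j+\xi)/n:0\le j<n\}$ are pairwise disjoint. For a nonempty finite set $D$ of positive integers, let $b(D)$ list from left to right the nonzero values of the function
\[
|D|^{-1/2}\sum_{n\in D}n^{-1/2}\chi_{\Gamma_n}\quad\text{on }(0,1).
\]
Then $\|b(D)\|_2=1$. The images of $\Gamma_n$ under the maps $t\mapsto(i+t)/M$, $0\le i<M$, partition $\Gamma_{Mn}$. Hence $M^{-1/2}\one_M\otimes b(D)=b(MD)$, and this word is $(|D\mathbin{\triangle}MD|/|D|)^{1/2}$-close to $b(D)$. Let $D_N$ be the set of divisors of $N!$. The exponent of each prime in $N!$ tends to infinity, so $|D_N\mathbin{\triangle}MD_N|/|D_N|\to0$. Finally, let
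\[
s_N=(2N)^{-1/2}(1,-1,\dots,1,-1)\in\RR^{2N}\quad\text{and}\quad f_N=b(D_N)\otimes s_N .
\]
Since $\|(s_N,0)+(0,s_N)\|_2=N^{-1/2}$, we obtain \eqref{e:Krivine}.

By \eqref{e:l2} and the Arzel\`a--Ascoli theorem, $|v|=\lim_N\sigma(f_N\otimes v)$ exists for all $v\in V$ along a subsequence. This seminorm satisfies \eqref{e:main}. We claim that, for fixed $v$ and $k$,
\begin{equation}\label{e:exact}
\sigma(c\otimes f_N\otimes v)\to\|c\|_2\,|v|\quad\text{uniformly for $c$ in bounded subsets of $\RR^k$}.
\end{equation}
Suppose first that $c_j=\pm\sqrt{M_j}$ with positive integers $M_j$, and put $M=\sum_jM_j$. By \eqref{e:Krivine}, at a total cost of $o(1)$ we can replace each $c_jf_N$ by $\sqrt{M_j}f_N$, then by $\one_{M_j}\otimes f_N$, and then the resulting word $\one_M\otimes f_N$ by $\sqrt Mf_N$. This gives convergence for such $c$. Their multiples are dense in $\RR^k$, and the seminorms $c\mapsto\sigma(c\otimes f_N\otimes v)$ are equicontinuous by \eqref{e:l2}. This proves \eqref{e:exact}.

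Suppose that $|\cdot|$ is not Euclidean. Lemma~\ref{l:plane} gives $x,u_1,u_2,u_3\in V$ and $\theta<1$ with $u_1+u_2+u_3=0$ and $|x-u_i|<\theta|x+u_i|$. Choose $k$ with $\theta<k/(k+1)$. By \eqref{e:exact}, for large $N$,
\[
f_N\otimes(x-u_i)\prec f_N\otimes(x+u_i)\qquad(i=1,2,3).
\]
This contradicts Proposition~\ref{p:realize}.
\end{proof}

\begin{corollary}\label{c:AH}
If $X$ has $(D_3)$ and does not contain $\ell_1$, then $X$ is asymptotically Hilbertian, with constant $K=5\kappa^2$.
\end{corollary}
\begin{proof}
Otherwise there is $d$ such that every closed subspace of finite codimension has a $d$-dimensional subspace at distance greater than $K$ from $\ell_2^d$. Choose such subspaces $E_1,E_2,\dots$ recursively, with $E_n$ in the common kernel of finitely many functionals of norm one that norm $E_1+\dots+E_{n-1}$ up to a factor $2$. Then $\|a\|\le2\|a-b\|$ whenever $a\in E_i$, $b\in E_n$ and $i<n$. Auerbach bases give linear maps $A_n\colon\RR^d\to E_n$ with $\|v\|_\infty\le\|A_nv\|\le\|v\|_1$.

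By Rosenthal's theorem \cite{Rosenthal}, every bounded sequence in $X$ has a weakly Cauchy subsequence. So we may assume that $(A_nv)_n$ is weakly Cauchy for every $v$, and that $\|A_nv\|$ converges to a norm $\nu(v)$ uniformly on bounded sets. The maps $U_n=A_{2n}-A_{2n+1}$ satisfy \eqref{e:U}, and along a subsequence
\[
\tfrac12\nu(v)\le\lim\|U_nv\|\le2\nu(v).
\]
By Theorem~\ref{t:main}, $(\RR^d,\nu)$ is within distance $4\kappa^2$ of $\ell_2^d$. Hence $E_n$ is within distance $K$ of $\ell_2^d$ for large $n$, a contradiction.
\end{proof}

\begin{corollary}[renormings]\label{c:renorm}
\
\begin{enumerate}
\item[\rm(i)] A space that contains $c_0$, or $\ell_p$ with $1<p<\infty$ and $p\ne2$, has no equivalent norm with $(D_3)$. This includes $L_p[0,1]$ for these $p$.
\item[\rm(ii)] A Banach space $E$ is isomorphic to a Hilbert space if and only if $\ell_2(E)$ has an equivalent norm with $(D_3)$.
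\end{enumerate}
\end{corollary}
\begin{proof}
(i): The unit vector basis of $c_0$ or $\ell_p$ is weakly null, and its subsequences violate \eqref{e:l2} in every equivalent norm.

(ii): One direction is Fact~\ref{f:Bauschke}. For the other, let $V\subseteq E$ be finite-dimensional, let $U_n$ embed $V$ in the $n$th coordinate, and apply Theorem~\ref{t:main} to a subsequence. The distance from $V$ to Euclidean space is then bounded independently of $V$. A Banach space with this property is isomorphic to a Hilbert space \cite{Joichi}.
\end{proof}

\begin{remark}
These results are optimal in the following respects.
\begin{enumerate}
\item[(i)] By Theorem~\ref{t:two}, $(D_3)$ cannot be replaced by $(D_2)$.
\item[(ii)] By Example~\ref{ex:Johnson}, the space in Corollary~\ref{c:AH} need not be isomorphic to a Hilbert space.
\item[(iii)] The constant $\kappa$, which we have not optimized, cannot be $1$. In Example~\ref{ex:James}, the unit vectors satisfy $\|se_{2n}+te_{2n+1}\|=\sqrt2\max\{|s|,|t|\}$.
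\item[(iv)] The space $\ell_1$ must be excluded in Corollary~\ref{c:AH}. It is not asymptotically Hilbertian, but it has every $(D_m)$ because its weakly convergent sequences converge in norm.
\end{enumerate}
\end{remark}

\begin{remark}
Our necessary conditions are not sufficient. If $E$ is a non-Euclidean plane, then $\ell_2(E)$ is isomorphic to $\ell_2$ and fails $(D_3)$ by Example~\ref{ex:global}. Also, the proofs in this section use operators defined on proper convex subsets. We do not know whether the conclusions persist if the principle is assumed only for operators defined on all of $X$, nor whether $(D_3)$ implies $(D_m)$ for every $m$.
\end{remark}

\section{Application to Douglas--Rachford splitting}\label{s:DR}

Bauschke's proof that the shadow sequence converges weakly uses only two operators. It therefore carries over to uniformly convex spaces when the two reflected resolvents $T_1$ and $T_2$ are nonexpansive.

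\begin{corollary}
Let $X$ be uniformly convex, let $T_1,T_2\colon X\to X$ be nonexpansive, and put $T=\frac12(\Id+T_2T_1)$. If $z_n\weakly z$ and $z_n-Tz_n\to0$, then $\frac12(z_n+T_1z_n)\weakly\frac12(z+T_1z)$.
\end{corollary}
\begin{proof}
The sequence $(T_1z_n)$ is bounded. Suppose that it converges weakly to $y$ along a subsequence. Along that subsequence, $z_{1,n}=z_n$ and $z_{2,n}=T_1z_n$ satisfy \eqref{e:hyp} with $(z_1,y_1)=(z,y)$ and $(z_2,y_2)=(y,z)$. By Theorem~\ref{t:two}, $y=T_1z$. Since $X$ is reflexive, $T_1z_n\weakly T_1z$.
\end{proof}

For $m$ operators $T_i\colon S_i\to X$, the product-space form of the Douglas--Rachford operator is
\begin{equation}
\mathbf T\colon\prod_{i\in I}S_i\to X^m\colon(z_i)_{i\in I}\mapsto\Big(\frac{z_i-T_iz_i}{2}+\frac1m\sum_{j\in I}T_jz_j\Big)_{i\in I}.
\end{equation}
In Hilbert space, $\mathbf T$ is nonexpansive whenever the $T_i$ are, so weak limits of approximate fixed points are fixed points. For three operators in the spaces below, this fails even for exact fixed points.

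\begin{corollary}
Suppose that $X$ does not contain $\ell_1$ and is not asymptotically Hilbertian; for example, let $X$ be any renorming of $L_p[0,1]$ with $1<p<\infty$ and $p\ne2$. Then there are strict contractions $T_i\colon S_i\to X$, $i=1,2,3$, on weakly compact convex sets such that $\Fix\mathbf T$ is not weakly sequentially closed.
\end{corollary}
\begin{proof}
The proof of Corollary~\ref{c:AH} used $(D_3)$ only to rule out the hypothesis of Proposition~\ref{p:realize}. That hypothesis therefore holds for some $V$ and $(U_n)$, and we obtain \eqref{e:pattern}. The points $(x_n+u_{i,n})_{i\in I}$ are fixed by $\mathbf T$ and converge weakly to $0$. If $\mathbf T0=0$, then $T_i0=\frac23\sum_jT_j0$ for each $i$. Summing over $i$ gives $\sum_jT_j0=0$, so $T_i0=0$, contrary to \eqref{e:pattern}.
\end{proof}

\end{document}
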